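# A UNIVERSAL SCHEDULE FOR BACKPROPAGATION: OPTIMAL CONVERGENCE WITHOUT LARGE NETWORKS

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Backpropagation [24] corrects the weights of a network against the gradient of its error, and it may therefore stop at a local minimum. Frasconi, Gori and Tesi [12] asked when this can be excluded. They proved that a network with one hidden layer and one output has no suboptimal local minima on linearly separable patterns. For harder problems the available remedy was to add hidden units. They summed up the resulting difficulty as a *learning indetermination principle*: a network large enough for guaranteed convergence is usually too large to be trusted on new examples. They accordingly asked for ways of reaching optimal solutions with smaller networks.

The same authors observed that the cost surface does not govern the algorithm when the weights are corrected after each pattern. They also noted that the updating equation itself had not been studied as a route to optimal convergence. We follow that route and prove the following result (Theorem 2).

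> *There are learning rates $\eta_k>0$ and $\beta_k\in(0,2)$, with $\eta_k\to0$, and times $k_1<k_2<\dots$, having the following property. Take any fully connected tanh network with a linear output unit, and at least twice as many patterns as weights. Present the patterns cyclically. At step $k$, use the rate $\beta_k$ for the output threshold and the rate $\eta_k$ for every other weight. Then, for almost all inputs, all targets $\pm1$ and almost all initial weights, the quadratic cost at the times $k_j$ tends to its global infimum.*

The three sequences are fixed once and for all. They do not depend on the architecture, the patterns, the targets or the initial weights. The network may have any depth, and it may be minimal or even too small to fit the data. No noise is injected and no run is restarted. The conclusion also holds for almost all real targets. With one hidden layer, a single learning rate suffices if some fixed saturating patterns are interleaved with the data (Theorem 3).

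These are existence theorems in exact arithmetic, and we obtain no bound on the times $k_j$. They show that optimal convergence of Backprop does not require a large network or a favourable cost surface.

Section 2 reviews earlier work and section 3 fixes the notation. Section 4 constructs a schedule under a reachability condition. Section 5 verifies that condition for every architecture and proves the main theorems. Examples are given in section 6, the limits of the results are discussed in section 7, and section 8 concludes.

## 2 What is known about reaching the optimal cost?

### 2.1 Computational complexity

Training very small networks is NP-hard [7, 26], so a general guarantee cannot be expected to be efficient. Hardness does not decide whether Backprop eventually succeeds. It leaves open that a positive fraction of the runs is lost forever, in a local minimum or through saturation.

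### 2.2 The cost surface

Besides the results for separable patterns [12, 16], there are results for networks having a layer about as wide as the training set [22, 23]. They need nondegeneracy assumptions, since suboptimal minima can persist at any width [8]. A single unit can have exponentially many local minima [6]. Gradient descent is known to converge from a suitable random initialization when the width is a large polynomial in the number of patterns [4, 9]. None of these results covers general data when the patterns outnumber the weights.

### 2.3 The updating equation

With conventional decreasing rates, pattern mode approaches stationary points [20]. Gori and Maggini [15] studied its optimal convergence on separable patterns. Large rates can escape local minima of particular functions [21], and irregular prescribed rates accelerate convex optimization [5]. Injected noise gives global convergence under suitable assumptions [14, 28]. Separate rates for separate weights are an old device [17].

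Two other lines of work are closer to ours. Abbe and Sandon [1] and Welper [29] make gradient descent emulate other algorithms by designing the network and its initial weights. In our setting the network is given and its initial weights are arbitrary outside a null set. Shumailov *et al.* [25] steer a run by choosing the order of the data, using knowledge of the task.

Steering individual runs would not give our theorem. A sequence that rescues one run serves only a small neighbourhood of it, and may make the other runs harder to rescue. We have to control a continuum of runs with a single sequence. This is a problem of *ensemble control* [2, 19], and we borrow from that field the plan of generating products by commutators and then using polynomial approximation. Other borrowed ideas are credited where they occur.

## 3 Pattern mode Backprop: definitions and notation

- *Network.* There are $n(0)\ge1$ inputs and $L\ge1$ hidden layers, with $n(1),\dots,n(L)\ge 1$ units. Hidden unit $k$ computes
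$$a_k=b_k+\sum_j W_{kj}o_j,\qquad o_k=\tanh a_k,$$
where $j$ runs over the preceding layer. On input $x$ the network outputs $c+g(w,x)$, where $g=\sum_k v_ko_k$ is summed over layer $L$. The vector $w\in R^M$ collects all parameters except the output threshold $c$. We call the $W_{kj}$ and the $v_k$ *links*.

- *Learning environment.* It consists of $T$ inputs $x_t$ and real targets $d_t$. A network together with a learning environment is a *task*, denoted by $\xi$. We put
$$h_t=g(w,x_t)-d_t,\qquad f_t=h_t-h_1,\qquad Y_t=\nabla h_t ,$$
where gradients are taken with respect to $w$.

- *Cost.* We write
$$E=\frac12\sum_{t}(c+h_t)^2,\qquad J=\min_cE=\frac1{4T}\sum_{s,t}(f_s-f_t)^2,\qquad E^*=\inf_{c,w}E. \tag{1}$$

- *Schedule.* A step on pattern $t$ with rates $\eta,\beta\ge0$ is the simultaneous update
$$c\leftarrow c-\beta\,(c+h_t),\qquad w\leftarrow w-\eta\,(c+h_t)\,Y_t. \tag{2}$$
A schedule is a sequence of triples $(t,\eta,\beta)$. It is *cyclic* if $t$ advances by one modulo $T$ at each step.

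## 4 A condition for the existence of a schedule

In this section we fix $T$ and a finite list of architectures. Let $\Omega$ be the set of all pairs $p=(w,\xi)$. It is a finite disjoint union of Euclidean spaces. The $f_t$ are analytic functions on $\Omega$, and the $Y_t$ are analytic vector fields which move $w$ and leave $\xi$ fixed.

Let $\mathcal F$ and $\mathcal Y$ be the linear spans, with constant coefficients, of the $f_t$ and of the $Y_t$. We write $Y\varphi$ for the derivative of a function $\varphi$ along $Y$. Note that $\nabla f_t=Y_t-Y_1\in\mathcal Y$.

A point $p$ is *regular* if the vectors $\nabla f_t(p)$ span $R^M$ and some $f_t(p)$ is nonzero. The regular points form an open set $\Omega^\circ$. For a given task let $U=\{w:(w,\xi)\in\Omega^\circ\}$. We shall use the following condition on the task.

**A.1** *The set $U$ has full Lebesgue measure. Any point of $U$ can be taken to any other by finitely many moves $w\mapsto w+\rho Y_t(w)$, with $\rho\in R$, all of whose endpoints lie in $U$.*

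The first step is to use the output threshold as a register. Consider the following maps of $R\times\Omega$, whose first coordinate we call $z$:

$$\begin{array}{ll}
\mathrm{ADD}(\varphi): & z\leftarrow z+\varphi(p),\\
\mathrm{MOVE}(t,\rho): & w\leftarrow w+\rho\,z\,Y_t(p),\\
\mathrm{CLEAR}: & z\leftarrow0 .
\end{array}$$

A *program* is a finite composition of these instructions with $\varphi\in\mathcal F$ and $\rho\in R$.

**Lemma 1** *For every program $\Pi$ there is a sequence of finite schedules, with $0\le\beta\le2$ and with largest $\eta$ tending to zero, whose final $w$ converges to the $w$-component of $\Pi(0,p)$, locally uniformly in $(c,p)$.*

*Proof:* Put $z=c/K$ and let $K\to\infty$. The initial value of $z$ tends to zero.

The step $(t,0,2)$ is the reflection $c\leftarrow-c-2h_t$. Following it by $(1,0,2)$ adds $2f_t$ to $c$, and the opposite order subtracts $2f_t$. Repeating the appropriate pair $\lfloor K|\rho|/2\rfloor$ times gives $\mathrm{ADD}(\rho f_t)$ with error $O(1/K)$. Composing such maps gives $\mathrm{ADD}(\varphi)$ for every $\varphi\in\mathcal F$.

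For $\rho\le0$, the step $(t,|\rho|/K,0)$ gives $\mathrm{MOVE}(t,\rho)$ with error $O(1/K)$. A reflection sends $z$ to $-z+O(1/K)$, so placing this step between two reflections gives the other sign of $\rho$. The step $(1,0,1)$ gives CLEAR with error $O(1/K)$.

All errors are locally uniform, and locally uniform convergence of continuous maps is preserved by composition. ■

Let $\mathcal C$ be the set of locally uniform limits of programs. It is closed under composition and under locally uniform limits. We define three further objects.

1. $\mathcal A$ is the set of analytic functions $\varphi$ on $\Omega$ such that $\mathrm{ADD}(\rho\varphi)\in\mathcal C$ for all real $\rho$. It is a linear space containing $\mathcal F$.

2. $\mathcal M$ is the algebra generated by the constants and the functions $Y\varphi$, with $Y\in\mathcal Y$ and $\varphi\in\mathcal A$. Two points are *indistinguishable* if every member of $\mathcal M$ has the same value at both.

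3. $\mathcal Q$ is the set of maps $Q:\Omega\to\Omega$ for which $(z,p)\mapsto(0,Q(p))$ belongs to $\mathcal C$. Its members are continuous, and it is closed under composition.

Applying CLEAR, $\mathrm{ADD}(\varphi)$, $\mathrm{MOVE}(t,1)$ and CLEAR, in this order, shows that
$$p\mapsto\big(w+\varphi(p)Y_t(p),\ \xi\big)\quad\text{belongs to }\mathcal Q\qquad(\varphi\in\mathcal A). \tag{3}$$

The next lemma shows that the register can form products.

**Lemma 2** *If $\varphi\in\mathcal A$, $m\in\mathcal M$ and $Y\in\mathcal Y$, then $Y(\varphi^2m)\in\mathcal A$.*

*Proof:* Apply $\mathrm{ADD}(K\varphi)$, then $\mathrm{MOVE}(t,-\rho/K^2)$, then $\mathrm{ADD}(-K\varphi)$. The result is
$$\tilde w=w-\rho\Big(\frac{\varphi}{K}+\frac z{K^2}\Big)Y_t,\qquad \tilde z=z+K\big(\varphi(w,\xi)-\varphi(\tilde w,\xi)\big).$$
As $K\to\infty$ this map tends locally uniformly to $\mathrm{ADD}(\rho\,\varphi\,Y_t\varphi)$. Hence $Y_t(\varphi^2)\in\mathcal A$.

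Let $\mathcal B$ be the span of the products of two members of $\mathcal A$. By polarization and linearity, $Y\mathcal B\subset\mathcal A$ for all $Y\in\mathcal Y$. For $\varphi_1,\varphi_2,\varphi_3\in\mathcal A$ the product rule gives
$$2\varphi_1\varphi_2\,Y\varphi_3=\varphi_1Y(\varphi_2\varphi_3)+\varphi_2Y(\varphi_1\varphi_3)-\varphi_3Y(\varphi_1\varphi_2).$$
The right side lies in $\mathcal B$. Thus multiplication by each generator of $\mathcal M$ preserves $\mathcal B$. It follows that $\varphi^2m\in\mathcal B$, and so $Y(\varphi^2m)\in\mathcal A$. ■

The operation $Y(\varphi_1\varphi_2)$ has been studied algebraically by Dzhumadil'daev [10]. Here it allows a move to be made on some runs and withheld on others.

A *jump* is a map
$$\Gamma(p)=\big(w+\rho\,\psi(p)Y_t(p),\ \xi\big),\qquad \psi=u^2\,YZu, \tag{4}$$
where $\rho$ is rational, $u$ is a rational combination of the $f_s$, and $Y,Z$ are rational combinations of the $Y_s$. There are countably many jumps.

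**Lemma 3** *Let $\Gamma$ be a jump. Let $\chi:\Omega^\circ\to\{0,1\}$ be a Borel function taking equal values at indistinguishable points. Put $R(p)=\Gamma(p)$ if $\chi(p)=1$, and $R(p)=p$ otherwise. Then, for every probability law $P$ on $\Omega^\circ$, the map $R$ is a limit in probability of members of $\mathcal Q$.*

*Proof:* By (3), it suffices to approximate $\chi\psi$ in probability by members of $\mathcal A$.

By Lusin's theorem, $\chi$ is continuous on compact sets of probability arbitrarily close to one. On such a set it is a uniform limit of members of $\mathcal M$, by the Stone–Weierstrass theorem applied to the quotient by indistinguishability. It therefore suffices to approximate $m\psi$ for a fixed $m\in\mathcal M$.

Put $m_0=Zu\in\mathcal M$. For every polynomial $H$, Lemma 2 shows that $\mathcal A$ contains
$$Y\big(u^2m\,H(m_0)\big)=H(m_0)\,Y(u^2m)+H'(m_0)\,m\psi. \tag{5}$$

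Given $\delta>0$, choose finitely many disjoint closed intervals of length less than $\delta$ which carry all but $\delta$ of the law of $m_0$. Take a $C^1$ function which, on each interval, has slope one and vanishes at the left endpoint. Approximate it by a polynomial in the $C^1$ norm on a compact interval containing all these intervals.

Letting $\delta\to0$, we obtain polynomials for which $H(m_0)\to0$ and $H'(m_0)\to1$ in probability. Then (5) tends to $m\psi$ in probability. ■

The last step is the one-dimensional form of a device of Alberti [3].

It remains to show that indistinguishable points never call for different decisions. This uses the nonlinearity of the network.

**Lemma 4** *At a regular point $p$, there are two linearly independent functionals on $\mathcal F$ of the form $u\mapsto YZu(p)$, with $Y,Z\in\mathcal Y$. In particular, some function $\psi$ in (4) is nonzero at $p$.*

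*Proof:* Split $w$ into the output links $v$ and the hidden parameters, of which there are at least two. Accordingly, split the Gram matrix $G_{st}=\nabla f_s\cdot\nabla f_t$ as $G^{v}+G^{\rm hid}$. Since $g$ is linear in $v$, the matrix $G^v$ does not depend on $v$, and $G^{\rm hid}$ is homogeneous of degree two in $v$. The derivative of $G$ in the direction $(v,0)$ is therefore $2G^{\rm hid}$.

By regularity, the rank of $G^{\rm hid}(p)$ is the number of hidden parameters, and $(v,0)=Y(p)$ for some $Y\in\mathcal Y$. With $Z=\nabla f_s$ we obtain $YZf_t(p)=2G^{\rm hid}_{st}(p)$. Two independent rows of this matrix give the required functionals.

Evaluation at $p$ is also a nonzero functional on $\mathcal F$. Hence $u^2YZu$ is nonzero at $p$ for some $u,Y,Z$, and by continuity the coefficients can be taken rational. ■

**Lemma 5** *Let $p=(w,\xi)$ and $p'=(w',\xi')$ be regular and indistinguishable. Then their networks have the same $M$. Moreover, there are $\lambda\neq0$ and an orthogonal matrix $O$ such that the map $S\omega=w'+\lambda O(\omega-w)$ satisfies*
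$$f_t(S\omega,\xi')=\lambda f_t(\omega,\xi),\qquad Y_t(S\omega,\xi')=O\,Y_t(\omega,\xi) \tag{6}$$
*for all $t$ and all $\omega\in R^M$.*

*Proof:* We first compare the members of $\mathcal A$ at the two points. For $\varphi\in\mathcal A$ we have $Z(\varphi^2)\in\mathcal A$, and hence
$$\varphi\,YZ\varphi=\tfrac12Y\big(Z(\varphi^2)\big)-Y\varphi\,Z\varphi\in\mathcal M. \tag{7}$$
Let $e,e'$ be the evaluations at $p,p'$. Let $D_1,D_2$ be the functionals at $p$ given by Lemma 4, now regarded on $\mathcal A$. By (7),
$$\ker e'\subset\ker e\cup\ker D_i\qquad(i=1,2).$$
A linear space contained in the union of two subspaces lies in one of them. The hyperplane $\ker e'$ cannot lie in both $\ker D_1$ and $\ker D_2$, so it lies in $\ker e$. Thus $e'=\lambda e$ for some $\lambda\ne0$.

Next we extend the comparison to neighbourhoods. Fix $u\in\mathcal F$ with $u(p)\ne0$. Let $\mathcal O$ be the algebra generated by $\mathcal M$ and the quotients $\varphi/u$, with $\varphi\in\mathcal A$. Its members have equal values at $p$ and $p'$. It is stable under every derivation $uY$ with $Y\in\mathcal Y$, by Lemma 2 and the identities
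$$uY\Big(\frac\varphi u\Big)=Y\varphi-\frac\varphi u\,Yu,\qquad uYm=\frac{Y(u^2m)}u-2m\,Yu .$$

The Gram entries $\nabla f_s\cdot\nabla f_t$ belong to $\mathcal M$. The two Gram matrices are therefore equal. It follows that the two values of $M$ agree, and that some family $\nabla f_{t_1},\dots,\nabla f_{t_M}$ is a basis at both points.

For small $\tau\in R^M$, let $\Phi_\tau$ be the time-one flow of
$$X_\tau=u\sum_i\tau_i\nabla f_{t_i}.$$
The maps $\tau\mapsto\Phi_\tau p$ and $\tau\mapsto\Phi_\tau p'$ are analytic charts of the weight spaces around $w$ and $w'$. Let $S$ be the local diffeomorphism which matches points having the same $\tau$.

For $q\in\mathcal O$, the Taylor series of $q(\Phi_\tau p)$ is $\sum_k(X_\tau^kq)(p)/k!$. Since $X_\tau^kq\in\mathcal O$, the series at $p'$ is the same. Hence
$$q(S\omega,\xi')=q(\omega,\xi)\quad\text{for }\omega\text{ near }w. \tag{8}$$
Along the flow of $X_\tau$, the derivative of $\log|u|$ is a fixed linear combination of Gram entries. By (8) it is the same along the two trajectories. Therefore $u(S\omega,\xi')=\lambda u(\omega,\xi)$. Applying (8) to $f_t/u$ now gives the first identity in (6) near $w$.

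Finally we identify $S$. By (8), the spanning families $\nabla f_t(S\omega,\xi')$ and $\nabla f_t(\omega,\xi)$ have the same Gram matrix. The first is thus the image of the second under an orthogonal matrix $O(\omega)$. Differentiating the first identity in (6) gives $dS=\lambda O(\omega)$. So $S/\lambda$ is a local Euclidean isometry. It is therefore affine, and $O$ is constant.

Applying (8) to $Y_t\cdot\nabla f_s\in\mathcal M$ gives the second identity near $w$. Both identities extend to $R^M$ by analyticity. ■

We can now construct a schedule which serves most runs at once.

**Theorem 1** *Let $P$ be a probability law for $(c,p)$ under which, almost surely, $p$ is regular and its task satisfies A.1. Let $\varepsilon>0$. There is a finite cyclic schedule, starting at any prescribed pattern and having $0<\eta<\varepsilon$ and $0<\beta<2$ throughout, after which $E<E^*+\varepsilon$ with probability greater than $1-\varepsilon$.*

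*Proof:* List the jumps as $\Gamma_1,\Gamma_2,\dots$, each occurring infinitely often. Fix $N$. Define functions $V_N,\dots,V_0$ to be $+\infty$ outside $\Omega^\circ$, and on $\Omega^\circ$ put
$$V_N=J,\qquad V_{k-1}(p)=\min\{V_k(p),\,V_k(\Gamma_kp)\}.$$
Let $R_k$ apply $\Gamma_k$ when $V_k(\Gamma_kp)<V_k(p)$, and do nothing otherwise. Each $R_k$ is a Borel map of $\Omega^\circ$ into itself, and
$$J(R_N\cdots R_1p)=V_0(p).$$
This is the least value of $J$ attainable by a subsequence of $\Gamma_1,\dots,\Gamma_N$ which visits only regular points.

*The attained value tends to $E^*$.* Suppose that $p$ is regular and A.1 holds. Since $U$ is dense, a finite chain of moves leads from $p$ to a regular point where $J$ is as close to $E^*$ as we wish. By Lemma 4, each move has the form (4) with a real $\rho$. Replacing these numbers by nearby rationals keeps the chain in the open set $U$ and changes its endpoint arbitrarily little. The resulting jumps form a subsequence of $\Gamma_1,\dots,\Gamma_N$ for all large $N$. Thus $V_0\to E^*$ almost surely as $N\to\infty$. Fix $N$ so that $P(V_0<E^*+\varepsilon)>1-\varepsilon$.

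*The decisions agree at indistinguishable points.* Let $p,p'$ be as in Lemma 5. By (6), the map $(\omega,\xi)\mapsto(S\omega,\xi')$ preserves regularity in both directions, and by (1) it multiplies $J$ by $\lambda^2$. If it multiplies a function by $\lambda^i$, then it multiplies the derivative of that function along any $Y\in\mathcal Y$ by $\lambda^{i-1}$. It therefore multiplies $\psi=u^2YZu$ by $\lambda$, and so it commutes with every jump. By downward induction it multiplies every $V_k$ by $\lambda^2$. Hence $R_k$ takes the same decision at $p$ and $p'$.

*The composition can be approximated.* We show by induction that $R_k\cdots R_1$ is a limit in probability of members of $\mathcal Q$. Suppose that $Q_i\to R_{k-1}\cdots R_1$ in probability. Lemma 3, applied to the law of $R_{k-1}\cdots R_1p$, gives $Q\in\mathcal Q$ such that $QR_{k-1}\cdots R_1$ is as close in probability to $R_k\cdots R_1$ as desired. Since $Q$ is continuous, $QQ_i\to QR_{k-1}\cdots R_1$ in probability. This completes the induction.

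*Passage to a schedule.* Some $Q\in\mathcal Q$ therefore satisfies $P(J(Qp)<E^*+\varepsilon)>1-\varepsilon$. The inequalities are strict and $J$ is continuous. By Fatou's lemma the bound survives a sufficiently close approximation of $Q$ by a program, and of that program by a schedule from Lemma 1.

Append the steps $(t,0,1/t)$ for $t=1,\dots,T$. They set $c=-\frac1T\sum_t h_t$, so that $E=J$. Insert steps with zero rates to make the schedule cyclic. Finally, perturb the finitely many rates so that $0<\eta<\varepsilon$ and $0<\beta<2$. The final cost is continuous in the rates, so a small enough perturbation preserves the bound. ■

## 5 Optimal convergence for every architecture

We now verify A.1. Call $w$ *generic* if all links are nonzero and each hidden layer $l$ satisfies the relevant condition below.

- If $n(l-1)\ge2$, some index $j$ of layer $l-1$ has $W_{k'j}/W_{kj}$ irrational for all distinct units $k,k'$ of layer $l$.
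- If $n(l-1)=1$, no two of the vectors $(W_{k1},b_k)$ are rationally proportional. In this case we put $j=1$.

We call $j$ the *distinguished index* for layer $l$. The nongeneric vectors lie in the hyperplanes where a link vanishes, together with countably many linear subspaces of codimension two.

The following lemma uses Fefferman's analysis of complex poles [11]. For one hidden layer it is due to Fukumizu [13]. We give a proof because we need the exceptional set to have the form just described.

**Lemma 6** *Let $w$ be generic. If the derivative of $c+g(w,x)$ in a direction $(\delta c,\delta w)$ vanishes for all $x$, then that direction is zero.*

*Proof:* Fix a real input $x$. Add a complex variable $\zeta$ to its coordinate with the distinguished index for layer 1.

Put $\Sigma_0=\emptyset$. Inductively, the activations of layer $l$ are holomorphic outside a closed countable set $\Sigma_{l-1}$ and are real on the real axis. The outputs of that layer are then meromorphic outside $\Sigma_{l-1}$. Adding their poles to $\Sigma_{l-1}$ gives a closed countable set $\Sigma_l$, which avoids the real axis. The complement of each $\Sigma_l$ is connected. A pole of $o_k$ outside $\Sigma_{l-1}$ is *private* if no other unit of layer $l$ has a pole there.

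We claim that every unit $k$ of layer $l$ has distinct private poles converging to a point $\zeta^\circ$. Here $\zeta^\circ=\infty$ if $l=1$. If $l>1$, then $\zeta^\circ$ is a private pole of the distinguished unit $j$ of layer $l-1$, which exists by induction.

Near $\zeta^\circ$, each activation of layer $l$ has the form $a_k=W_{kj}o_j+\gamma_k$, where $o_j$ has a pole and $\gamma_k$ is holomorphic. Hence, for all large integers $m$, there are points $\zeta_m\to\zeta^\circ$ with $a_k(\zeta_m)=i\pi(m+\frac12)$. These are poles of $o_k$. For another unit $k'$ put $\rho=W_{k'j}/W_{kj}$. Then
$$a_{k'}(\zeta_m)=i\pi\rho\,(m+\tfrac12)+\text{constant}+o(1).$$
If $\rho$ is irrational, equidistribution modulo one shows that $\zeta_m$ is a pole of $o_{k'}$ only for a set of $m$ of density zero. If $\rho$ is rational, then $n(l-1)=1$. In that case $a_{k'}(\zeta_m)$ has real part $b_{k'}-\rho b_k\neq0$, so $\zeta_m$ is never a pole of $o_{k'}$. This proves the claim.

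Write $\delta a_k$ for the derivative of $a_k$ in the given direction. In the first layer it is affine in $\zeta$. In later layers
$$\delta a_k=\delta b_k+\sum_j\big[\delta W_{kj}\,o_j+W_{kj}(1-o_j^2)\,\delta a_j\big]. \tag{9}$$
Thus $\delta a_k$ is holomorphic outside $\Sigma_{l-1}$ and meromorphic at $\zeta^\circ$.

Suppose that layer $l$ satisfies, for all real inputs, an identity
$$\alpha_0+\sum_k\big[\alpha_ko_k+\kappa_k(1-o_k^2)\,\delta a_k\big]=0, \tag{10}$$
with constants $\alpha_k$ and nonzero constants $\kappa_k$. The identity extends to complex $\zeta\notin\Sigma_l$. At a private pole of $o_k$ the function $\delta a_k$ must vanish, since otherwise nothing cancels the term in $o_k^2$. These zeros accumulate at $\zeta^\circ$, so $\delta a_k\equiv0$. The private poles then force $\alpha_k=0$ for every $k$, and hence $\alpha_0=0$. Since $x$ was arbitrary, $\delta a_k$ vanishes for all real inputs.

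The hypothesis of the lemma is (10) for layer $L$. By (9), the conclusion for layer $l$ supplies identities (10) for layer $l-1$. Descending through the layers, we find that all variations above the first layer vanish. In the first layer, $\delta a_k$ is an affine function of $x$ which vanishes everywhere, so its coefficients vanish too. ■

**Lemma 7** *Let $T\ge2M+1$. For almost all inputs $x_1,\dots,x_T$, condition A.1 holds for all targets.*

*Proof:* We begin with a dimension count in the manner of Sontag [27]. For a unit vector $\nu\in R^{M+1}$, let $q(w,\nu,x)$ be the derivative of $c+g(w,x)$ in the direction $\nu$. The pairs $(w,\nu)$ for which $q(w,\nu,\cdot)\not\equiv0$ form an analytic manifold $\mathcal Z$ of dimension $2M$.

Take any countable family of connected analytic submanifolds of $\mathcal Z$, and choose one point in each. For almost every $x$, the function $q(\cdot,\cdot,x)$ is nonzero at all the chosen points. Its zero set in each submanifold is then covered by countably many connected analytic submanifolds of smaller dimension, and is empty if the submanifold is a point.

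Start with the components of $\mathcal Z$ and repeat this argument $2M+1$ times. The set of input tuples for which the functions $q(\cdot,\cdot,x_t)$ have a common zero in $\mathcal Z$ is $\sigma$-compact, and by Fubini's theorem it is null. Fix inputs outside this set. If $\delta w$ is orthogonal to every $\nabla f_t(w)$, then the direction $(-\delta w\cdot Y_1,\delta w)$ gives a zero derivative on every pattern. By Lemma 6, the $\nabla f_t(w)$ therefore span $R^M$ at every generic $w$.

Fix the targets. Common zeros of the $f_t$ are isolated wherever the gradients span. Hence $U$ contains all generic vectors except countably many, and so has full measure.

Call a *sector* the open convex set on which the signs of all links are prescribed. Removing countably many affine subspaces of codimension at least two from a sector leaves a dense, path-connected set. Thus $U$ meets each sector in a connected, open and dense subset.

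Near a point of $U$, choose $M$ linearly independent fields $Y_t$. By the inverse function theorem, any two points sufficiently near it are joined by $M$ small moves along these fields. Consequently any two points of a connected component of $U$ can be joined in either direction.

It remains to pass between sectors which differ in the sign of one link. On the hyperplane where that link vanishes, the derivative of $g$ with respect to it is not identically zero in $(w,x)$. Indeed, it is positive when all other parameters and all inputs are positive. So, for almost every $x_1$, the field $Y_1$ is transverse to the hyperplane at some interior point of the common face of the two sectors.

For small $\rho$ of the appropriate sign, $w\mapsto w+\rho Y_1(w)$ then maps a nonempty open subset of either sector diffeomorphically into the other. Since $U$ is open and dense, some such move starts and ends in $U$. Every component of $U$ meets a sector, and A.1 follows. ■

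We are now in a position to prove the main result.

**Theorem 2** *There exist rates $\eta_k>0$ and $\beta_k\in(0,2)$, with $\eta_k\to0$, and times $k_1<k_2<\dots$, having the following property. Take any architecture of section 3 and any $T\ge2M+1$. At step $k$, apply (2) with rates $\eta_k,\beta_k$ to the pattern $t\equiv k \pmod T$. Then the cost after step $k_j$ tends to $E^*$ as $j\to\infty$, for almost all inputs and initial weights, in each of these cases:*

1. *for all targets in $\{-1,1\}^T$;*
2. *for almost all targets in $R^T$;*
3. *for the targets produced by almost every network of the same architecture.*

*Here "almost all" refers to joint Lebesgue measure on the continuous variables.*

*Proof:* For a fixed task, a step with $\eta>0$ is an analytic map of $R^{M+1}$. Where $c+h_t=0$, its Jacobian determinant equals
$$1-\beta-\eta\,|Y_t(w)|^2 .$$
This is not identically zero, because $Y_t$ vanishes at $w=0$ but not everywhere. The step is therefore a local diffeomorphism almost everywhere, and it takes laws with a density to laws with a density.

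Enumerate the countably many *situations*, each consisting of an architecture, an admissible $T$, and one of the three cases. In each situation take independent Gaussian inputs and initial weights. According to the case, take independent uniform signs, Gaussian targets, or targets produced by a network with Gaussian parameters.

We build the schedule in rounds. Suppose that $j-1$ rounds have been chosen. In every situation the current weights have a density, conditionally on the task. By Lemma 7, almost surely the current point is regular and its task satisfies A.1.

Consider the first $j$ situations, and let $T'$ be a common multiple of their values of $T$. Repeat each learning environment until it has $T'$ patterns. This changes neither the cyclic iteration, nor regularity, nor A.1, and it multiplies the cost by $T'/T\ge1$.

Apply Theorem 1 to the equal mixture of these $j$ laws, with $\varepsilon=2^{-j}/j$. Append the resulting schedule as round $j$, and let $k_j$ be its last step. In each of the first $j$ situations, the probability that $E\ge E^*+2^{-j}$ at time $k_j$ is at most $2^{-j}$.

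By the Borel–Cantelli lemma, the cost at the times $k_j$ tends to $E^*$ almost surely in every situation. Gaussian and Lebesgue measure have the same null sets. Finally, the rates $\eta$ in round $j$ are below $2^{-j}$. ■

**Remark 1** Some initial weights must be excluded. Two units of a layer with equal incoming and outgoing parameters remain equal under every schedule, as observed in [24]. ■

With one hidden layer, saturation can replace the separate rate of the threshold. Let $e_1$ be the first coordinate vector of the input space. A *probe* is a step on the input $\pm Re_1$ with target $0$. Probes carry no information about the task.

**Theorem 3** *Fix $n\ge2$ and consider networks with one hidden layer of $n$ units. There is a schedule with a single rate $\beta_k=\eta_k\in(0,3/(n+1))$, in which prescribed probes replace the training pattern at prescribed times, such that the cost at prescribed times $k_j$ tends to $E^*$ in all the cases of Theorem 2.*

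*Proof:* Suppose that no link leaving the first input vanishes, and let $s\in\{-1,1\}^n$ be the vector of their signs. As $R\to\infty$, a probe converges locally uniformly on this open set to the map which fixes the hidden parameters and performs
$$(c,v)\leftarrow(c,v)-\eta\,(c\pm s\cdot v)\,(1,\pm s).$$
In the orthonormal pair $(1,0)$, $(0,s/\sqrt n)$ this map has matrix $I-\eta N_\pm$, where
$$N_\pm=\begin{pmatrix}1&\pm\sqrt n\\ \pm\sqrt n&n\end{pmatrix}.$$
It is the identity on the orthogonal complement of this pair.

The nontrivial eigenvalue $1-\eta(n+1)$ ranges over $(-2,1)$, and products of such numbers give every nonzero real. Products of limiting probes therefore include $\exp(\tau N_\pm)$ for all real $\tau$, as well as a reflection. The sum of $N_+$ and $N_-$ is $2\,\mathrm{diag}(1,n)$, and their difference is symmetric with zero diagonal. As $n\ne1$, these two matrices generate the Lie algebra of all $2\times2$ matrices. Hence every invertible $2\times2$ matrix is a finite product of limiting probes. In particular, for each $K\neq0$ we obtain the map $D_K$ which multiplies $c$ by $K$ and fixes $w$. The rates used do not depend on $s$.

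Let $B$ be the ordinary step $(t,\eta,\eta)$. For $\rho\ne0$ put $K=-\rho/\eta$ and let $\eta\to0$. With $z=c$, substitution in (2) gives the locally uniform limits
$$D_KBD_{1/K}\to\mathrm{ADD}(\rho h_t),\qquad D_{1/K}BD_K\to\mathrm{MOVE}(t,\rho),\qquad D_{1/K}\to\mathrm{CLEAR}.$$
These limits replace Lemma 1. They also provide the final assignment $c=-\frac1T\sum_t h_t$. The proof of Theorem 1 thus yields a finite composition of maps $D_K$ and ordinary steps with small positive rates, after which $E<E^*+\varepsilon$ with probability greater than $1-\varepsilon$.

All these maps preserve the existence of a density. Almost surely, therefore, no link leaving the first input vanishes when a map $D_K$ is applied. Replacing the limiting probes by actual probes with sufficiently large $R$ preserves the probability bound, by Fatou's lemma.

Insert steps with sufficiently small positive rates to restore the cyclic order. The construction by rounds in Theorem 2 now applies. ■

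## 6 Examples

**Example 1** Consider a tanh classifier of any depth, including a minimal one. Regard its output neuron as a last hidden layer of width one, followed by a trainable gain and threshold. Suppose that some choice of weights classifies all the patterns correctly. Scaling up the parameters of that neuron shows that $E^*=0$ for targets $\pm1$.

Let $T\ge2M+1$ inputs be drawn independently from a law with a density, and let the initial weights also have a density. By Theorem 2, almost surely $E<1/2$ at all late times $k_j$. Every pattern is then classified correctly.

The VC dimension of the network is polynomial in its size [18], and that size need not grow with $T$. The usual generalization bounds for consistent classifiers therefore apply. Guaranteed convergence and generalization hold here for the same network, without any assumption of linear separability. ■

**Example 2** The XOR problem and its five-pattern variant in [12] have few patterns, in special positions. Any such problem can be treated by appending $2M+1$ auxiliary inputs with target zero. The proof of Lemma 7 can be run with these inputs alone, so A.1 holds for almost every choice of them.

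Let the cost count only the original patterns. Then $J$ is still a fixed quadratic form in the $f_t$. The proof of Theorem 1 applies with the final average taken over the original patterns. The construction by rounds gives a schedule whose cost at the ends of the rounds tends to the infimum from almost all initial weights. ■

## 7 Why does the schedule succeed, and at what price?

### 7.1 The threshold as an amplifier

The interval $0<\beta<2$ is the range in which the threshold update is stable on a single pattern. Near its upper end the update is almost a reflection. Alternating two patterns then accumulates the difference of their errors, and a subsequent small step converts this quantity into a move of either sign.

The remaining work is done by the network. Reading its errors before and after a move produces the products of Lemma 2. By Lemma 5, these distinguish any two regular points unless their learning problems are rescaled copies of one another. A fixed sequence of rates can therefore act on each run as though it had inspected that run.

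### 7.2 What the theorems do not provide

The construction uses nested limits and an exhaustive comparison of sequences of jumps. It gives no useful estimate of running time or numerical precision, and we do not propose it as a practical method.

The cost is controlled at the prescribed times $k_j$. Between them the output threshold makes large excursions. When $E^*=0$, the usual rule of stopping once the cost falls below a tolerance does terminate almost surely.

The proofs use the quadratic cost and a linear output unit. We do not know whether deep networks admit such a schedule with a single learning rate, or whether the probes in Theorem 3 can be removed.

## 8 Conclusions

One fixed schedule of learning rates makes pattern mode Backprop approach the global infimum of the cost, for every fully connected tanh architecture, almost every sufficiently large learning environment and almost every initialization. Local minima and saturation do not prevent this, and no additional hidden units are needed.

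The conflict between guaranteed convergence and generalization described in [12] is therefore not inherent in the updating equation. What remains of it is quantitative. The natural next question is which families of problems admit short schedules that tolerate limited precision.
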